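\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed,hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\cost}{\textup{cost}}
\newcommand{\fair}{\textup{fair-cost}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newtheorem{fact}{Fact}

\begin{document}

\title{Conditionally Tight Time Bounds for $(2^z+\veps)$-Approximate Socially Fair Clustering with Centers at the Data Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In \emph{socially fair clustering}, we are given groups of weighted points in a metric space. We choose $k$ centers to minimize the largest group cost, where a point pays the $z$-th power of its distance to the nearest center ($z=1$ for $k$-median, $z=2$ for $k$-means). Goyal and Jaiswal gave a $(3^z+\veps)$-approximation in time $(k/\veps)^{O(k)}\cdot n^{O(1)}$. Their matching hardness result forbids centers at the data points. We determine how far their theorem can be improved when every data point may be a center.

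In this setting, a simple randomized algorithm gives a $(2^z+\veps)$-approximation in time $k^{O(k/\veps)}\cdot n^{O(1)}$. Our main result is a matching lower bound. Unless $\FPT=\Wone$, the exponent $k/\veps$ cannot be replaced by $o(k)/\veps$ or by $k\cdot o(1/\veps)$, and time $k^{o(k)}\cdot n^{O(1)}$ is impossible already for $\veps=10^{-4}$. In particular, the running time of Goyal and Jaiswal cannot be kept at the better ratio, and ratio exactly $2^z$ is not achievable in FPT time. The lower bounds extend to randomized algorithms if Clique has no randomized FPT algorithm.
\end{abstract}

\section{Introduction}

A clustering of small total cost may still serve one part of the population badly. Abbasi \emph{et al.}~\cite{ABV21} and Ghadiri \emph{et al.}~\cite{GSV21} therefore proposed to minimize the cost of the group that is served worst. Anthony \emph{et al.}~\cite{AGGN10} had studied this objective earlier under the name \emph{robust $k$-median}. We use the weighted formulation of~\cite{MV21,GJ23}.

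\begin{definition}[Socially Fair Clustering]
Fix a rational number $z\ge 1$. An instance consists of a point set $P$, a set $F$ of feasible centers, a metric $d$ on $P\cup F$, an integer $k$, and groups $P_1,\dots,P_\ell\subseteq P$ with weights $w_j\colon P_j\to\mathbb{R}^+$. For $C\subseteq F$, let
\[
\cost(C,P_j)=\sum_{p\in P_j}w_j(p)\,d(C,p)^z,\qquad \fair(C)=\max_{j}\ \cost(C,P_j),
\]
where $d(C,p)=\min_{c\in C}d(c,p)$. The task is to find a set $C\subseteq F$ of size $k$ with minimum fair cost.
\end{definition}

In polynomial time, the problem can be approximated within $O(\log\ell/\log\log\ell)$~\cite{MV21}. Goyal and Jaiswal~\cite{GJ23} obtained ratio $3^z+\veps$ in FPT (fixed parameter tractable) time $(k/\veps)^{O(k)}\cdot n^{O(1)}$. They also gave a reduction from $k$-supplier showing that ratios below $3^z$ are hard.

Their hard instances have $F\cap P=\emptyset$, and the gap falls to $2^z$ once the points themselves may be centers. We study this common case, $P\subseteq F$. Two of its special cases are well understood.
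\begin{itemize}
\item If all groups are singletons, the problem is weighted $k$-center. Ratio exactly $2^z$ is achievable in polynomial time~\cite{Ple87}. Smaller ratios are $\mathsf{W[2]}$-hard by the reduction from dominating set~\cite{HN79}.
\item If there is one group, the problem is $k$-median or $k$-means. Goyal, Jaiswal and Kumar~\cite{GJK20} obtain ratio $2^z+\veps$ in time $(k/\veps)^{O(k)}\cdot n^{O(1)}$, even under a wide range of side constraints. In their result, the assumption $P\subseteq F$ lowers $3^z$ to $2^z$ at no cost in running time.
\end{itemize}
It is natural to expect the same free improvement for socially fair clustering. The ratio does improve.

\begin{theorem}[FPT Approximation]\label{thm:alg}
Let $k\ge2$ and $0<\veps\le1$. For socially fair clustering with $P\subseteq F$, a randomized algorithm finds a $(2^z+\veps)$-approximate solution with probability at least $1-1/n$ in time $k^{O(k/\veps)}\cdot n^{O(1)}$.
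\end{theorem}

However, $1/\veps$ has moved into the exponent. Our main result says that this is necessary, and that the dependence on $k$ is optimal as well.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume $\FPT\neq\Wone$, and let $f$ be any computable function. No algorithm computes $(2^z+\veps)$-approximate solutions for socially fair clustering with $F=P$
\begin{enumerate}
\item[(a)] for every $\veps\in(0,1]$ in time $f(k)\cdot k^{o(k)/\veps}\cdot n^{O(1)}$, or
\item[(b)] for every $\veps\in(0,1]$ in time $f(\veps)\cdot k^{k\cdot o(1/\veps)}\cdot n^{O(1)}$, or
\item[(c)] for the single value $\veps=10^{-4}$ in time $k^{o(k)}\cdot n^{O(1)}$.
\end{enumerate}
The same holds for randomized algorithms if Clique has no randomized FPT algorithm.
\end{theorem}

For integer $f(k)$ and $k\ge 2$, we have $(1/\veps)^{f(k)}\le f(k)!\,e^{1/\veps}\le f(k)!\,k^{2/\veps}$. So part (a) excludes every running time $f(k)\cdot(1/\veps)^{f(k)}\cdot n^{O(1)}$. This gives two corollaries.

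\begin{corollary}[$k$-median]
Unless $\FPT=\Wone$, socially fair $k$-median with $F=P$ has no $2$-approximation in FPT time, and no $(2+\veps)$-approximation in time $(k/\veps)^{O(k)}\cdot n^{O(1)}$.
\end{corollary}

\begin{corollary}[$k$-means]
Unless $\FPT=\Wone$, socially fair $k$-means with $F=P$ has no $4$-approximation in FPT time, and no $(4+\veps)$-approximation in time $(k/\veps)^{O(k)}\cdot n^{O(1)}$.
\end{corollary}

Thus, under this assumption, the general problem is harder than both special cases above. Our hard instances use general metrics and many groups. Appendix~\ref{app:avg} shows that the lower bounds also hold in the original model of~\cite{ABV21,GSV21}, where the groups are disjoint and each pays its average cost. Next, we discuss earlier work and the ideas that we take from it.

\section{Related Work}

Bhattacharya \emph{et al.}~\cite{BCMN14} showed that for $z=1$, no polynomial time algorithm has ratio $o(\log\ell/\log\log\ell)$ unless $\mathsf{NP}\subseteq\bigcap_{\delta>0}\mathsf{DTIME}(2^{n^\delta})$. Their instances have $F=P$. Ghadiri, Singh and Vempala~\cite{GSV22} gave constant ratios in polynomial time for constant $\ell$. In FPT time, Abbasi \emph{et al.}~\cite{ABB24} went below $3^z$ in discrete Euclidean spaces, and Dai, Li and Peng~\cite{DLP25} extended the ratio $3+\veps$ to all monotone norms. We know of no earlier lower bound for socially fair clustering of the form $k^{\Omega(k)}$, or of one that is exponential in $1/\veps$ at ratio $2^z+\veps$. For Euclidean $k$-means at ratio $1+\veps$, Karthik and Minzer~\cite{KM26} rule out time $2^{(k/\veps)^{1-\beta}}\cdot\mathrm{poly}(n)$ under a weak form of the Exponential Time Hypothesis (ETH).

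Our algorithm adapts the scheme of Abbasi \emph{et al.}~\cite{ABB23}: sample a badly served point, guess its cluster, and move the center of that cluster. They use it for $(1+\veps)$-approximation in structured metrics. What we add is an analysis that gives the exponent $O(k/\veps)$ and the base $k$ in general metrics.

The lower bound uses the following known ideas.
\begin{itemize}
\item Lemma~\ref{lem:cover} is a version of the hashing construction for parameterized set cover due to Guruswami and Ren~\cite{GR26} and to Lin and Zheng~\cite{LZ26}. We include a proof for the parameters that we need.
\item Permutations are the usual source of $k^{\Omega(k)}$ lower bounds~\cite{LMS18}.
\item Writing a $K$-clique in $K\log N$ bits is a standard way to turn a subexponential algorithm into an FPT algorithm~\cite{FG06}.
\item Our counting argument uses Patricia tries~\cite{Mor68}.
\end{itemize}
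The new part is a metric gadget in which $m$ centers store $\Omega((m\log m)/\veps)$ bits.

Bounds like Theorem~\ref{thm:main} are usually proved under ETH, and~\cite{GJ23} assumes the stronger Gap-ETH. A recent preprint~\cite{Ref26} announces a refutation of the counting version of ETH, which would refute both. Our proofs use neither hypothesis.

\section{Notations and Facts}

We write $n$ for the length of the input, $OPT$ for the optimal fair cost, and $[t]$ for $\{1,\dots,t\}$. Constants in $O(\cdot)$ may depend on $z$ and on nothing else. As is customary in parameterized complexity~\cite{FG06}, $o(x)$ stands for a function bounded by $x/\lambda(x)$, where $\lambda$ is computable, nondecreasing and unbounded.

\begin{fact}[\cite{GJ23}, Theorem 1 with $\veps=1$]\label{fact:gj}
For $k\ge2$, a set $A\subseteq F$ of $k$ centers with $\fair(A)\le(3^z+1)\,OPT\le4^z\,OPT$ can be found with high probability in time $k^{O(k)}\cdot n^{O(1)}$.
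\end{fact}

\begin{fact}[see \cite{FG06}]
Clique, the problem of deciding whether an $N$-vertex graph has a clique on $K$ vertices, is $\Wone$-complete for the parameter $K$.
\end{fact}

\begin{fact}\label{fact:pow}
If $x\ge y\ge0$, then $x^z-y^z\le z\,x^{z-1}(x-y)$. If $x\ge y\ge1$, then $x^z-y^z\ge x-y$.
\end{fact}

\section{FPT Approximation}

In this section we prove Theorem~\ref{thm:alg}. Let $A$ be the set from Fact~\ref{fact:gj}, and let $\delta=\veps/(2z\cdot9^z)$. If $OPT=0$, then $A$ is optimal, so assume $OPT>0$.

\begin{framed}
\noindent\texttt{Random-Swap}$(A,\delta)$
\begin{enumerate}
\item[(1)] Choose $c_1,\dots,c_k\in A$ independently and uniformly. Let $C=(c_1,\dots,c_k)$.
\item[(2)] Repeat $\lfloor k/\delta\rfloor$ times:
\begin{enumerate}
\item[(i)] Let $P_j$ be a group of largest cost under $C$.
\item[(ii)] Sample $p\in P_j$ with probability proportional to $w_j(p)\,\psi(p)^z$, where $\psi(p)=d(C,p)+d(A,p)$.
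\item[(iii)] Choose $i\in[k]$ uniformly and set $c_i\gets p$.
\end{enumerate}
\item[(3)] Return the best $C$ seen, padded to $k$ distinct centers.
\end{enumerate}
\end{framed}

Fix optimal centers $c_1^\star,\dots,c_k^\star$. Let $\Delta_i=d(A,c_i^\star)$ and $v_i=d(c_i,c_i^\star)$. Call $C$ \emph{aligned} if $v_i\le\Delta_i$ for all $i$. The potential of an aligned tuple is $\Phi=\sum_{i:\Delta_i>0}v_i/\Delta_i\le k$.

For a point $p$, let $c^\star_{i(p)}$ be a nearest optimal center and let $u(p)=d(p,c^\star_{i(p)})$. The \emph{gain} of $p$ is
\[
g(p)=\max\{0,\,v_{i(p)}-u(p)\}/\Delta_{i(p)},
\]
with $g(p)=0$ if $\Delta_{i(p)}=0$. If $g(p)>0$, then setting $c_{i(p)}\gets p$ keeps $C$ aligned and lowers $\Phi$ by $g(p)$.

\begin{lemma}\label{lem:gain}
If $C$ is aligned and $\fair(C)>(2^z+\veps)\,OPT$, then the sampled point satisfies $\mathbb{E}[g(p)]\ge2\delta$.
\end{lemma}

\begin{proof}
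Let $i=i(p)$. Since $d(C,p)\le u(p)+v_i$, we have $d(C,p)-2u(p)\le g(p)\Delta_i$. If $d(C,p)>2u(p)$, then $\Delta_i\le u(p)+d(A,p)\le\psi(p)$, and Fact~\ref{fact:pow} gives
\[
d(C,p)^z-2^zu(p)^z\le z\,\psi(p)^z g(p).
\]
This inequality is trivial if $d(C,p)\le2u(p)$. Let $\Gamma=\cost(C,P_j)$. Summing over $P_j$, we get
\[
z\sum_{p\in P_j}w_j(p)\psi(p)^zg(p)\ \ge\ \Gamma-2^z\,OPT\ \ge\ \frac{\veps\,\Gamma}{2^z+\veps}\ \ge\ \frac{\veps\,\Gamma}{3^z}.
\]
By Minkowski's inequality, $\sum_{p\in P_j}w_j(p)\psi(p)^z\le(\Gamma^{1/z}+4\,OPT^{1/z})^z\le3^z\Gamma$. Dividing the two bounds proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:walk}
From an aligned tuple of potential $\Phi$, the loop reaches a $(2^z+\veps)$-approximate solution within $\lfloor\Phi/\delta\rfloor$ iterations with probability at least $(2k)^{-\Phi/\delta}$.
\end{lemma}

\begin{proof}
We use induction on $\lfloor\Phi/\delta\rfloor$. There is nothing to prove if $C$ is already $(2^z+\veps)$-approximate. Otherwise, Lemma~\ref{lem:gain} gives $\mathbb{E}[g\cdot\mathbf{1}_{g\ge\delta}]\ge\delta$. In particular $\Phi\ge\delta$, which settles the base case.

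The algorithm picks $i=i(p)$ with probability $1/k$. Also, $(2k)^x\ge2kx$ for all $x\ge1$. By induction, the success probability is at least
\[
\frac1k\,\mathbb{E}\Big[\mathbf{1}_{g\ge\delta}\,(2k)^{-(\Phi-g)/\delta}\Big]
\ \ge\ (2k)^{-\Phi/\delta}\cdot\frac{2}{\delta}\,\mathbb{E}[g\cdot\mathbf{1}_{g\ge\delta}]
\ \ge\ (2k)^{-\Phi/\delta}.
\]
This completes the induction. \qed
\end{proof}

The tuple chosen in Line (1) is aligned with probability at least $k^{-k}$. Hence one run succeeds with probability at least $k^{-k}(2k)^{-k/\delta}=k^{-O(k/\veps)}$. Taking the best of $k^{O(k/\veps)}\log n$ runs proves Theorem~\ref{thm:alg}.

\section{FPT Lower Bounds}

All three parts of Theorem~\ref{thm:main} follow from one reduction. It has a parameter $m$ that controls $k$, and a parameter $T$ that controls $\veps$.

\begin{theorem}[Reduction from Clique]\label{thm:red}
Let $K\ge2$, $m\ge\max\{K,4\}$ and $T\ge1$ be integers, and put
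\[
M=m^{m^4T},\qquad h=K\tbinom K2,\qquad k=8Km^4+h,\qquad \veps=10^{-4}/T.
\]
Given a graph $G$ on $N\le M$ vertices, one can construct in time $M^{O(1)}$ an instance of socially fair clustering with $F=P$ and $k$ centers such that:
\begin{itemize}
\item if $G$ has a $K$-clique, then $OPT\le1-\veps/2^z$;
\item otherwise, $OPT\ge2^z$.
\end{itemize}
\end{theorem}

The construction consists of two parts.
\begin{enumerate}
\item A set cover instance fixes a baseline. If $G$ has a clique, then $h$ centers bring every client within distance $3/2$. If it has none, these shortcuts leave some clients at distance $3$. The baseline ratio is therefore exactly $2^z$, and any further saving for the intended solution lifts the ratio above $2^z$.
\item The other centers are placed in gadgets called \emph{tracks}, with $m$ centers in each. The intended centers of a track spell a string of $T$ permutations of $[m]$. Against any $m$ centers, we find clients that give a saving of $\Omega(1/T)$ to all strings except at most one. So a good solution must in effect name the whole string.
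\end{enumerate}

\subsection{Tracks and Probes}

We call the elements of $[m]$ \emph{tokens}. A \emph{label} is a string $a=a_1\cdots a_{Tm}$ formed by concatenating $T$ permutations of $[m]$. A \emph{prefix} is an initial segment of a label, and it is \emph{proper} if its length is less than $Tm$. The empty string is a proper prefix.

A \emph{site} is a pair $(a,i)$ of a label and a token. Let $X$ be the set of all sites, and let $X_a=\{(a,i):i\in[m]\}$. The following subsets of $X$ are called \emph{lines}.
\begin{itemize}
\item For each token $i$, the \emph{row} $R_i=\{(a,i):a\text{ is a label}\}$. It has \emph{step} $0$ and \emph{level} $0$.
\item For each proper prefix $\sigma$, the line $\Lambda_\sigma=\{(a,a_{|\sigma|+1}):a\text{ extends }\sigma\}$. It has step $|\sigma|+1$ and level $\lceil(|\sigma|+1)/m\rceil\in[T]$.
\end{itemize}
A line contains at most one site of each $X_a$. The lines of any one level partition $X$, since each token occurs once in each permutation.

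Lines of higher level will correspond to clients that lie closer to their sites. Suppose that $m$ lines cover $X_a$, and we want to add the next line $\Lambda_\sigma$ along $a$. To keep $X_a$ covered by $m$ lines, we must drop the line of the token $a_{|\sigma|+1}$. That is, we must know the next symbol of $a$. This mirrors the guess of $i$ in \texttt{Random-Swap}. The next definition handles arbitrary sets of lines.

\begin{definition}[Probe]
A probe is a triple $(W,Y,\sigma)$, where $\emptyset\ne W\subseteq[m]$, $Y\subseteq X$, and $\sigma$ is a prefix or the symbol $\bot$, which no label extends. It must have the following property.
\begin{enumerate}
\item[(P)] If a label $a$ does not extend $\sigma$, then $(a,i)\notin Y$ for at least $|W|/4$ tokens $i\in W$.
\end{enumerate}
The probe \emph{fits} a set $D$ of lines if:
\begin{enumerate}
\item[(F1)] every line of $D$ is contained in $Y$; and
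\item[(F2)] when $\sigma$ is a proper prefix, every line of $D$ that meets $\Lambda_\sigma$ has smaller level than $\Lambda_\sigma$.
\end{enumerate}
\end{definition}

We need the number of probes to be polynomial in the number of labels. There are too many sets $D$ to take $Y=\bigcup D$, so we enlarge some lines to sets with short descriptions.

\begin{lemma}\label{lem:probe}
In time $m^{O(Tm^2)}$, one can construct a family $\Pi$ of $m^{O(Tm)}$ probes with the following property. For every set $D$ of at most $m$ lines, some probe in $\Pi$ fits $D$. If $|D|<m$, this probe has $\sigma=\bot$.
\end{lemma}

\begin{proof}
We construct one probe for each $D$ and then count the distinct results. For a label $a$, let $D_a$ be the set of lines of $D$ that meet $X_a$. Choose a label $b$ that maximizes $|D_b|$, and put $q=m-|D_b|$. Then $|D\setminus D_b|\le q$, and all rows of $D$ belong to $D_b$.

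\medskip\noindent\emph{The set $Y$.} Let $\Sigma=\{\rho:\Lambda_\rho\in D\}$. Consider the compressed trie of $\Sigma$. Its nodes are the empty string, the members of $\Sigma$, and the longest common prefixes of pairs of members. There are at most $2m$ nodes. The parent of a nonempty node $\rho$ is the longest node $\rho'\ne\rho$ that $\rho$ extends.

We attach to $\rho$ the condition $a_{|\rho'|+1}=\rho_{|\rho'|+1}$. A label $a$ \emph{passes} a node if it satisfies all conditions on the path from the root to that node. Siblings have contradictory conditions, so the nodes passed by $a$ form a chain. A label passes every node that it extends. For $\rho\in\Sigma$, let
\[
\widehat\Lambda_\rho=\{(a,a_{|\rho|+1}):a\text{ passes }\rho\}\ \supseteq\ \Lambda_\rho.
\]
Let $Y$ be the union of the lines in $D_b$ and of the sets $\widehat\Lambda_\rho$ with $\Lambda_\rho\in D\setminus D_b$. Then (F1) holds.

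Let $U_a=\{i:(a,i)\notin Y\}$. We claim that
\begin{equation}\label{eq:q}
|U_a|\ge q\quad\text{for every label }a.
\end{equation}
Each set in the union $Y$ contains at most one site of $X_a$. If it contains one, it is a row or comes from a node passed by $a$. These nodes form a chain, so some label $b'$ extends all of them. Hence at most $|D_{b'}|\le|D_b|=m-q$ of the sets meet $X_a$. This proves~\eqref{eq:q}.

\medskip\noindent\emph{The set $W$.} For a token $i$, let $t(i)$ be the least step of a line of $D_b$ that contains $(b,i)$, with $t(i)=\infty$ if there is none. Sort the tokens by nondecreasing $t(i)$, and let $W$ consist of the last $\min\{m,2q+2\}$ tokens. We claim that
\begin{equation}\label{eq:W}
|U_a\cap W|\ge|W|/4\quad\text{whenever }U_a\ne\emptyset.
\end{equation}
Let $\tau$ be the first position where $a$ and $b$ differ, with $\tau=Tm+1$ if $a=b$. Let $V=\{i:t(i)\ge\tau\}$. A line of $D_b$ with step less than $\tau$ meets $X_a$ and $X_b$ in the same token. A line of $D_b$ with step greater than $\tau$ misses $X_a$. At most one line of $D_b$ has step $\tau$, and the union $Y$ has at most $q$ further sets. Therefore
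\[
U_a\subseteq V\qquad\text{and}\qquad|V\setminus U_a|\le q+1.
\]
Both $V$ and $W$ are final segments of the sorted order, so there are two cases.
\begin{itemize}
\item If $W\subsetneq V$, then $|W|=2q+2$ and $|U_a\cap W|\ge|W|-(q+1)=|W|/2$.
\item If $V\subseteq W$, then~\eqref{eq:q} gives $|U_a\cap W|=|U_a|\ge\max\{q,1\}\ge(2q+2)/4\ge|W|/4$.
\end{itemize}
This proves~\eqref{eq:W}.

\medskip\noindent\emph{The prefix $\sigma$.} By~\eqref{eq:W}, property (P) holds as soon as every label with $U_a=\emptyset$ extends $\sigma$. If there is no such label, we put $\sigma=\bot$. By~\eqref{eq:q}, this is the case whenever $q\ge1$, and in particular when $|D|<m$.

Otherwise $q=0$, so $D=D_b$ has exactly $m$ lines and $Y=\bigcup D$. If all of them are rows, we let $\sigma$ be the empty string, and (P) and (F2) are immediate.

If not, let $\rho$ be the longest member of $\Sigma$. All members of $\Sigma$ are prefixes of $b$, and hence of $\rho$. Let $a$ be any label with $U_a=\emptyset$. The $m$ lines must meet $X_a$ in $m$ distinct tokens, so $a$ extends $\rho$. The tokens in which the $m-1$ lines other than $\Lambda_\rho$ meet $X_a$ are then determined by $\rho$. So $a_{|\rho|+1}$ is the one remaining token $i$, which does not depend on $a$. We put $\sigma=\rho i$, and (P) holds.

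If $\sigma$ is proper, every line of $D$ has smaller step than $\Lambda_\sigma$. Such a line either has smaller level, or has the same level and is disjoint from $\Lambda_\sigma$. This gives (F2).

\medskip\noindent\emph{Counting.} There are $m^{O(Tm)}$ choices for $W$ and $\sigma$. The set $Y$ is determined by the following data:
\begin{itemize}
\item the label $b$, for which there are at most $m^{Tm}$ choices;
\item the subset $D_b$ of the $m+Tm$ lines that meet $X_b$;
\item for each of the at most $2m$ trie nodes, the index of its parent, its length, the token in its condition, and whether it contributes a set $\widehat\Lambda_\rho$ to $Y$.
\end{itemize}
The last item has $(Tm)^{O(m)}\le m^{O(Tm)}$ choices. So only $m^{O(Tm)}$ distinct probes arise. We find them by going through all $m^{O(Tm^2)}$ sets $D$. \qed
\end{proof}

\subsection{A Set System and a Code}

From now on, we use the parameters of Theorem~\ref{thm:red}. We also put $J=8m^3$, so that
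\[
k=KJm+h\qquad\text{and}\qquad h\le m^3=J/8.
\]
The first lemma follows from known techniques~\cite{GR26,LZ26}. Its proof is in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
In time $M^{O(1)}$, one can construct a set $E$ and an indexed family $\mathcal{H}$ of subsets of $E$ with the following properties. If $G$ has a $K$-clique, then $h$ members of $\mathcal{H}$ cover $E$. Otherwise, any $k$ or fewer members leave more than $k$ elements uncovered.
\end{lemma}

\begin{lemma}\label{lem:code}
In time $M^{O(1)}$, one can assign to each vertex of $G$ a \emph{codeword} of $J$ labels, so that any two codewords differ in at least $J/2$ positions.
\end{lemma}

\begin{proof}
The number of labels is $Q=(m!)^T$, and $16\le m^{mT/2}\le Q\le m^{mT}$. We choose codewords greedily among the $Q^J\le M^8$ words. Each choice excludes at most $2^JQ^{J/2}$ words. So we obtain at least $(Q/4)^{J/2}\ge Q^{J/4}\ge M\ge N$ codewords. \qed
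\end{proof}

\subsection{Construction of the Instance}

There are $K$ \emph{blocks}, one for each vertex of the sought clique. Each block has $J$ \emph{tracks}, and each track has its own copy of $X$. To \emph{write} a vertex in a block means to give the tracks of the block the $J$ labels of its codeword. Put
\[
H=\frac32,\qquad r_t=\frac54-\frac{t}{4T}\quad(0\le t\le T).
\]

\paragraph{Points.} The set $P=F$ contains the sites of all tracks, and one \emph{helper} for each member of $\mathcal{H}$. For each track $s$ and each $e\in E$, it also contains the following \emph{clients}. Each client has a line, and a \emph{support} contained in that line.
\begin{itemize}
\item A \emph{far client} $(s,i,Y,e)$ for each token $i$ and each set $Y$ that occurs in a probe of $\Pi$. Its line is $R_i$ and its support is $R_i\setminus Y$.
\item A \emph{near client} $(s,\sigma,e)$ for each proper prefix $\sigma$. Its line and its support are both $\Lambda_\sigma$.
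\end{itemize}

\paragraph{Metric.} Consider a client with track $s$ and element $e$, whose line has level $t$. We join it by edges of length $r_t$ to the sites of track $s$ in its support. We join it by edges of length $H$ to the helpers that contain $e$. There are no other edges. Let $d$ be the minimum of $3$ and the shortest path distance. This is a metric, and every edge has length at least $1$.

\paragraph{Parts.} For a track $s$, a probe $\pi=(W,Y,\sigma)\in\Pi$ and $e\in E$, we define a weighted set $P(s,\pi,e)$ and a \emph{baseline} $\theta(\pi)$. The set contains the far clients $(s,i,Y,e)$ for $i\in W$, each with weight $1/|W|$.
\begin{itemize}
\item If $\sigma$ is $\bot$ or a whole label, it contains nothing else, and $\theta(\pi)=H^z$.
\item If $\sigma$ is a proper prefix and $\Lambda_\sigma$ has level $t$, it also contains the near client $(s,\sigma,e)$ with weight $1/24$. In this case,
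\[
\theta(\pi)=H^z+\frac{\mu^z}{24},\qquad\text{where }\ \mu=\frac{r_t+r_{t-1}}2=r_t+\frac1{8T}.
\]
\end{itemize}
In both cases, $H^z\le\theta(\pi)\le2H^z$.

\paragraph{Groups.} A \emph{test} consists of two blocks $u<v$, a nonempty set $S$ of tracks in these blocks, and a probe $\pi_s=(W_s,Y_s,\sigma_s)\in\Pi$ for each $s\in S$. A test is \emph{safe} if the following holds for every ordered pair $(x,y)$ of adjacent vertices of $G$: when $x$ is written in block $u$ and $y$ in block $v$, at least $|S|/16$ tracks $s\in S$ receive a label different from $\sigma_s$. Note that every label differs from $\sigma_s$ if $\sigma_s$ is $\bot$ or a proper prefix.

For each safe test and each $e\in E$, we create the group $\bigcup_{s\in S}P(s,\pi_s,e)$. We divide all its weights by $\Theta=\sum_{s\in S}\theta(\pi_s)$. So that every point belongs to a group, we add the group $P$ with uniform weight $1/(2\cdot3^z|P|)$. Its cost never exceeds $1/2$.

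There are at most $K^2(|\Pi|+1)^{2J}=m^{O(TmJ)}=M^{O(1)}$ tests. Safety is checked by trying all edges of $G$. Hence the construction takes time $M^{O(1)}$.

\subsection{Analysis of the Reduction}

\begin{lemma}[Completeness]\label{lem:yes}
If $G$ has a $K$-clique, then $OPT\le1-2\veps/2^z$.
\end{lemma}

\begin{proof}
Write the vertices of the clique in the $K$ blocks. In a track with label $a$, open the $m$ sites of $X_a$. Also open $h$ helpers that cover $E$. This gives $k$ centers, and every client is within distance $H$ of one of them.

Consider a part $P(s,\pi,e)$ with $\pi=(W,Y,\sigma)$, and let $a$ be the label of track $s$. There are three cases.
\begin{itemize}
\item \emph{$a$ does not extend $\sigma$.} By (P), at least a quarter of the far clients have an open site in their support, at distance at most $r_0=\frac56H$. So the far clients cost at most $\frac34H^z+\frac14\cdot\frac56H^z=\frac{23}{24}H^z$. A near client costs at most $H^z/24$. With or without it, the part costs at most $\theta(\pi)-1/24$, since $H,\mu\ge1$.
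\item \emph{$a$ extends $\sigma$, and $\sigma$ is proper.} The near client has an open site in its support. So the part costs at most $H^z+r_t^z/24$. By Fact~\ref{fact:pow}, this is at most $\theta(\pi)-(\mu-r_t)/24=\theta(\pi)-1/(192T)$.
\item \emph{$a=\sigma$.} The part costs at most $H^z=\theta(\pi)$.
\end{itemize}
In a safe test, at least $|S|/16$ tracks fall under the first two cases. Since $\Theta\le2H^z|S|$, each group of the test costs at most
\[
1-\frac{|S|}{16\cdot192T\cdot\Theta}\ \le\ 1-\frac{1}{6144\,T H^z}\ \le\ 1-\frac{1}{4608\,T\,2^z}\ \le\ 1-\frac{2\veps}{2^z}.
\]
The middle step uses $H^z\le\frac34\cdot2^z$. The additional group $P$ costs at most $1/2$. \qed
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
If $G$ has no $K$-clique, then $OPT\ge2^z$.
\end{lemma}

\begin{proof}
Let $C\subseteq P$ be any set of at most $k$ centers. By Lemma~\ref{lem:cover}, more than $k$ elements lie in no helper of $C$. Among them, fix an element $e$ that is not the element of any client in $C$.

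We assign a line to each site and each client in $C$. A client is assigned its own line, and a site is assigned the line of level $T$ that contains it. Let $D_s$ be the set of lines assigned to the centers in track $s$. Call $s$ \emph{overfull} if it has more than $m$ centers. For every other track, let $\pi_s=(W_s,Y_s,\sigma_s)$ be the probe that Lemma~\ref{lem:probe} gives for $D_s$.

\medskip\noindent\emph{Step 1: if $s$ is not overfull, then $P(s,\pi_s,e)$ costs at least $2^z\theta(\pi_s)$.}
Let $p$ be a client of this part. By the choice of $e$, we have $p\notin C$. Suppose that $d(p,c)<3$ for some $c\in C$. A shortest path from $p$ to $c$ then has at most two edges. It does not end at a helper, by the choice of $e$. It does not pass through a helper, since it would then have length $2H=3$.

So the path starts with an edge from $p$ to a site $x$ in the support of $p$. Either $c=x$, or $c$ is a client with $x$ in its support. In both cases, $x$ lies on the line $\Lambda\in D_s$ assigned to $c$.

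If $p$ is a far client, then $x\notin Y_s$, which contradicts (F1). Hence every far client of the part is at distance $3=2H$ from $C$.

If $p$ is the near client, let $t$ be the level of its line. By (F2), $\Lambda$ has level less than $t\le T$. So $c$ is not a site, and the path has length at least $r_t+r_{t-1}=2\mu$. Since $2\mu<3$, we get $d(C,p)\ge2\mu$ in every case. This proves Step 1.

\medskip\noindent\emph{Step 2: some safe test uses only tracks that are not overfull, with their probes $\pi_s$.}
If some track $s$ has fewer than $m$ centers, then $\sigma_s=\bot$, and a test with $S=\{s\}$ is safe. So assume that every track has at least $m$ centers. Then at most $k-KJm=h\le J/8$ tracks are overfull.

For each block $u$, form a word of length $J$ whose entry for track $s$ is $\sigma_s$, or $\bot$ if $s$ is overfull. Let $x_u$ be a vertex whose codeword is nearest to this word in Hamming distance. By Lemma~\ref{lem:code}, the codeword of any other vertex differs from the word in at least $J/4$ positions. At least $J/8$ of these positions are tracks that are not overfull.

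Since $G$ has no $K$-clique, there are blocks $u<v$ such that $x_ux_v$ is not an edge. (This includes the case $x_u=x_v$.) Let $S$ be the set of tracks in these two blocks that are not overfull. Every adjacent pair $(x,y)$ has $x\ne x_u$ or $y\ne x_v$. So writing $(x,y)$ gives at least $J/8\ge|S|/16$ tracks $s\in S$ a label different from $\sigma_s$. The test is therefore safe.

\medskip
By Step 1, the group formed from this test and $e$ costs at least $\sum_{s\in S}2^z\theta(\pi_s)/\Theta=2^z$. \qed
\end{proof}

If $z$ is not an integer, we round each weight up to a rational number, by a factor of at most $1+\veps/2^z$. Lemma~\ref{lem:no} is unaffected, and the bound of Lemma~\ref{lem:yes} becomes at most $1-\veps/2^z$. This proves Theorem~\ref{thm:red}.

\subsection{Proof of the Main Theorem}

We have $(2^z+\veps)(1-\veps/2^z)<2^z$. So a $(2^z+\veps)$-approximate solution to the instance of Theorem~\ref{thm:red} tells us whether $G$ has a $K$-clique. The instance has $n=M^{O(1)}$ and $m\le k\le9Km^4\le m^7$. Therefore
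\[
k^{k/\veps}\ \le\ m^{7\cdot9Km^4\cdot10^4T}\ \le\ M^{10^6K},
\qquad\text{and so}\qquad
k^{k/(K\veps)}\cdot n^{O(1)}=M^{O(1)}.
\]
The last exponent does not depend on $K$. Suppose that an algorithm as in (a), (b) or (c) exists, and let $\lambda$ be the function in its $o(\cdot)$ term. Given $G$ and $K$, we choose $m$ and $T$ as follows.

\begin{enumerate}
\item[(a)] Let $m$ be the least integer with $m\ge\max\{K,4\}$ and $\lambda(m)\ge K$. Let $T$ be the least positive integer with $M\ge N$. Then $m$ and $k$ depend only on $K$, and $M\le m^{m^4}N$. Since $\lambda(k)\ge K$, the algorithm runs in time $f(k)\cdot M^{O(1)}$.

\item[(b)] Let $T$ be the least positive integer with $\lambda(T)\ge K$. Then $\veps$ depends only on $K$, and $\lambda(1/\veps)\ge K$. Let $m$ be the least integer with $m\ge\max\{K,4\}$ and $M\ge N$. For $m\ge5$, we have $m^4\log m\le3(m-1)^4\log(m-1)$. So either $M$ depends only on $K$, or $M\le N^3$. The algorithm runs in time $f(\veps)\cdot M^{O(1)}$.

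\item[(c)] Let $T=1$, and let $m$ be the least integer with $m\ge\max\{K,4\}$, $\lambda(m)\ge K$ and $M\ge N$. As in (b), either $M$ depends only on $K$, or $M\le N^3$. The algorithm runs in time $M^{O(1)}$.
\end{enumerate}

In each case, we decide Clique in time $f'(K)\cdot N^{O(1)}$ for a computable function $f'$. Hence $\FPT=\Wone$. The reduction is deterministic, so a randomized algorithm would give a randomized FPT algorithm for Clique. This proves Theorem~\ref{thm:main}.

\section{Conclusion}

When every data point may be a center, the ratio $3^z+\veps$ of Goyal and Jaiswal improves to $2^z+\veps$, in time $k^{O(k/\veps)}\cdot n^{O(1)}$. If Clique has no randomized FPT algorithm, then the $\veps$ cannot be removed, and neither factor of the exponent $k/\veps$ can be reduced by more than a constant.

Our lower bound applies to ratios within $10^{-4}$ of $2^z$, a constant that we did not optimize. It says nothing about the time needed for ratio $3^z+\veps$. A natural open question is to find the largest ratio for which time $k^{\Omega(k)}$ is necessary when $F=P$.

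\appendix

\section{The Set System (Proof of Lemma~\ref{lem:cover})}\label{app:cover}

Number the vertices of $G$ from $1$ to $N$. Let $L=9m^4$, so that $k\le KL$. We first build a base system.

For a prime $p$, a \emph{template} is a set $Z$ of at most $L$ tuples $(u,v,\alpha,\beta)$, where $1\le u<v\le K$ and $\alpha,\beta\in\mathbb{Z}_p$. It is \emph{clique-free} if there are no $\alpha_1,\dots,\alpha_K\in\mathbb{Z}_p$ with $(u,v,\alpha_u,\alpha_v)\in Z$ for all $u<v$.

The elements of the base system are the pairs $(p,Z)$, where $p$ is one of the first $2L^2\lceil\log_2M\rceil$ primes and $Z$ is a clique-free template. There is one set for each tuple $(u,v,x,y)$, where $u<v$ and $x,y$ are adjacent vertices. This set contains $(p,Z)$ if and only if $(u,v,x\bmod p,\,y\bmod p)\notin Z$.

Suppose that $x_1,\dots,x_K$ form a clique. Then the $\binom K2$ sets $(u,v,x_u,x_v)$ cover every element, because the template of an uncovered element would not be clique-free.

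Now suppose that $G$ has no $K$-clique, and choose at most $L$ sets. They mention at most $2L$ vertices. These vertices have fewer than $2L^2$ pairwise differences, and each difference has at most $\log_2M$ prime divisors. So one of our primes $p$ gives them distinct residues. Let $Z$ consist of the chosen tuples, with their vertices reduced modulo $p$. If residues $\alpha_1,\dots,\alpha_K$ showed that $Z$ is not clique-free, then the unique mentioned vertices with these residues would form a $K$-clique. Hence $(p,Z)$ is an element, and no chosen set contains it.

To obtain $(E,\mathcal{H})$, take $K$ disjoint copies of the base system and replace every element by $k+1$ duplicates. A clique gives a cover by $K\binom K2=h$ sets. If there is no clique, any $k$ or fewer sets include at most $L$ sets from some copy. They leave at least $k+1$ elements of that copy uncovered.

Each prime used is at most $(mT)^{O(1)}$. So there are $(mT)^{O(L)}$ templates, which is $M^{O(1)}$ because $mT\le m^T$. Each template is checked by trying all $p^K\le M^{O(1)}$ choices of residues. Thus the construction takes time $M^{O(1)}$. \qed

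\section{Disjoint Groups with Average Costs}\label{app:avg}

We show that Theorem~\ref{thm:main} also holds when the groups partition $P=F$ and $w_j\equiv1/|P_j|$. As in~\cite{GJ23}, several points may share a location.

Start from the instance of Theorem~\ref{thm:red}, before any rounding of weights. A group that comes from a test has at most $\nu=2J(m+1)$ clients. Its total weight is at most $\frac{25}{24}H^{-z}\le1$. Let $B$ be an integer with $2\nu\cdot6^z/\veps\le B=O(\nu/\veps)$. We make three changes.
\begin{enumerate}
\item Add a location $o$ at distance $6$ from all other locations, and allow $k+1$ centers.
\item In each group that comes from a test, replace a client of weight $\omega$ by new points at its location. Their number is an integer between $B\omega$ and $B\omega+2$. This gives at most $B+2\nu\le2B$ points. Add new points at $o$ until the group has exactly $3B$ points.
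\item Let the $n_0$ original points form one more group, together with $\lceil6\cdot3^z\rceil n_0$ new points at $o$.
\end{enumerate}
The groups are now disjoint, and the instance still has size $M^{O(1)}$.

If $G$ has a $K$-clique, open $o$ and the centers of Lemma~\ref{lem:yes}. The last group has average cost at most $1/6$. Every other group has average cost at most
\[
\frac13\Big(1-\frac{2\veps}{2^z}+\frac{2\nu\cdot3^z}{B}\Big)\ \le\ \frac13\Big(1-\frac{\veps}{2^z}\Big).
\]

Suppose that $G$ has no $K$-clique. At least a third of every group is located at $o$. So a solution without a center at $o$ costs at least $6^z/3$. A solution with a center at $o$ has at most $k$ other centers. By Lemma~\ref{lem:no}, some group then has average cost at least $2^z/3$.

The gap is therefore the same as in Theorem~\ref{thm:red}. Since $k+1\le9Km^4$, the proof of Theorem~\ref{thm:main} applies without change. \qed

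\end{document}
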